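# The Value of Active Exploration in Preference Alignment: Labels and Rounds under an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels are expensive, and one way to save them is to choose each batch of comparisons in light of earlier answers. We determine what this adaptivity is worth in the *active contextual dueling bandit* problem of Mehta et al. (2023). The reward lies in a reproducing kernel Hilbert space, the link function is unknown, and the policy must be near-optimal at every context.

With $N$ possible comparisons and a fixed number $R$ of labeling rounds, the worst-case number of labels scales as $N^{1/R}$. The lower bound holds for linear rewards in dimension $N^{o(1)}$ and for smooth links arbitrarily close to Bradley–Terry. If the link were known, one round and $N^{o(1)}$ labels would suffice on the same problems.

With polylogarithmically many rounds, the cost of not knowing the link essentially disappears. For every kernel and every link whose slope is bounded below, even a discontinuous one, we match a lower bound that also holds for a known link and for numerical feedback. The match is up to logarithmic factors and a constant factor in the accuracy. No assumption on the Borda function is needed.

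## 1 Introduction

Language models are aligned by asking labelers to compare two responses to a prompt. The learner chooses what the labelers see, and it can revise its choices as labels arrive. Each revision requires another round of annotation, so both labels and rounds are costly.

Mehta et al. (2023) modeled this as an active contextual dueling bandit (ACDB). Their algorithm, AE-Borda, does not need to know the link function that turns reward differences into preference probabilities. Its worst-context suboptimality after $T$ labels is of order $L_1\Phi_T/\sqrt T$, where $\Phi_T$ is the information gain of the kernel and $L_1$ depends on the link.

Their analysis leaves two basic questions open. First, it assumes that the Borda function, a nonlinear transform of the reward, has small RKHS norm. This can fail even for linear rewards and the logistic link (Das et al., 2024). How many labels are needed when only the reward has small norm?

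Second, the guarantee does not show that adaptivity helps. Under the Borda assumption, querying where the posterior variance is largest gives the same bound, and that rule never looks at a label. Is active exploration necessary, and how many rounds of it?

We answer both questions. Our contributions are:

- **A tight trade-off between rounds and labels.** With $R$ rounds, $N^{1/R}$ labels suffice, up to logarithms and factors polynomial in the dimension and inverse accuracy. For every fixed $R$, the exponent $1/R$ is optimal, even if the link is promised to be an arbitrarily small smooth perturbation of the logistic function (Theorems 5.1 and 5.2).
- **The label complexity of every kernel.** We define a dimension $d$ of the kernel and show that about $dL^2/\epsilon^2$ labels are necessary and sufficient for links of slope at least $1/L$ (Theorems 4.3 and 4.4). In terms of information gain, the suboptimality is $\tilde O\big((B+L)\sqrt{\Phi_T\log N/T}\big)$, where $B$ bounds the norm of the reward.
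- **The limits of the model.** If the labeler is deterministic, or if the link varies with the context, exponentially many labels can be necessary (Proposition 4.6).

## 2 Related Work

**Active Preference Learning with a Known Link.** The Borda reduction of Mehta et al. (2023) builds on Xu et al. (2020). Later work avoids it by fixing the Bradley–Terry link. Das et al. (2024) and Scheid et al. (2024) give worst-case bounds for linear rewards, and Zhao and Jun (2026) give instance-dependent bounds. Without contexts, Kayal et al. (2025) and Ben Yahmed et al. (2026) obtain rates comparable to those for numerical rewards. All of these methods use the form of the link.

**Unknown Links.** Kallus (2025) studies alignment under an unknown link with passive data and average-case error. Single-index bandits have been analyzed under distributional assumptions on the features (Kang et al., 2025; Dey et al., 2026). Here the features are arbitrary and every context must be handled correctly.

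**Comparison Queries and Adaptivity.** Our closest technical predecessor is Kane et al. (2017). They learn halfspaces with an oracle that compares the margins of two points, and Hopkins et al. (2020a) allow this oracle to be noisy. From Kane et al. we take the idea of inferring labels from consecutive differences in a sorted sample, together with their symmetry argument. Our boosting step is in the spirit of Hopkins et al. (2020b).

We have no margin oracle, and simulating one to the precision that the inference needs would square the dependence on the dimension. The new ingredient that avoids this loss is a randomized audit of an approximately sorted sample. It draws on randomized multilevel estimation (Rhee and Glynn, 2015) and precision sampling (Andoni et al., 2011).

Maiti et al. (2026) study polynomial gains from adaptivity in linear best-arm identification. Trade-offs of the form $N^{1/R}$ occur in multi-pass linear programming (Assadi et al., 2019, building on Clarkson, 1995), where the scarce resource is memory. We know of no earlier such trade-off caused by an unknown link.

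## 3 Problem Setting

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions. A *duel* is a triple $z=(x,a,a')$, and its reverse is $\bar z=(x,a',a)$. There are $N=|\mathcal X||\mathcal A|^2$ duels. An unknown reward $r$ and an unknown link $\rho$ define the *gap* and the *advantage*
$$\Delta(z)=r(x,a)-r(x,a'),\qquad p(z)=\rho(\Delta(z))-\tfrac12 .$$
A link is any nondecreasing $\rho:\mathbb R\to[0,1]$ with $\rho(-s)=1-\rho(s)$.

Each query of $z$ returns an independent label $w\sim\mathrm{Bern}(\frac12+p(z))$, and a duel may be queried repeatedly. An *$R$-round algorithm* submits its queries in $R$ batches. The size and content of a batch may depend on the labels of earlier batches only. After at most $T$ labels, the algorithm returns a policy $\pi:\mathcal X\to\mathcal A$, which is judged by
$$\operatorname{SubOpt}(\pi)=\max_{x}\Big(\max_a r(x,a)-r(x,\pi(x))\Big).$$

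## 4 Active Exploration in the Kernelized Setting

We make one assumption on the reward and one on the link.

**Assumption 4.1.** The kernel $\kappa$ on $\mathcal X\times\mathcal A$ is known and satisfies $\kappa(y,y)\le1$. The reward satisfies $\|r\|_\kappa\le B$.

Put $\phi(z)=\kappa((x,a),\cdot)-\kappa((x,a'),\cdot)$, so that $\Delta(z)=\langle r,\phi(z)\rangle$ and $\|\phi(z)\|\le2$. The RKHS is finite dimensional, and we use matrix notation for it.

**Assumption 4.2.** For some $\epsilon>0$ and $\gamma\in(0,1]$,
$$\rho(s')-\rho(s)\ \ge\ \gamma\log\frac{s'+\epsilon}{s+\epsilon}\qquad\text{for all }0\le s\le s'\le\max_z\Delta(z).$$

This requires neither continuity nor an upper bound on the slope. Two cases are worth noting.

- If $\rho(s')-\rho(s)\ge(s'-s)/L$ on this range, we say that $\rho$ has *slope at least $1/L$*. The assumption then holds for every $\gamma$, with $\epsilon=L\gamma$.
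- For the logistic link it holds with $\gamma=\frac14\min\{\epsilon,2Be^{-2B}\}$, because $\rho'(s)\ge e^{-s}/4$ and $(s+\epsilon)e^{-s}$ is log-concave.

**The Duel Dimension.** Call a set of duels *$\sigma$-independent* if the feature of each one is at distance at least $\sigma$ from the span of the features of the others. Let $d(\sigma)$ be the largest size of such a set.

Thus $d(\epsilon/B)$ is the largest number of duels such that each can be given a gap $\epsilon$, by a reward of norm at most $B$, while the others remain tied. It is a scale-sensitive relative of the star number of Hanneke and Yang (2015).

### 4.1 Methods

The algorithm estimates neither the reward nor the link. It sorts a small sample of duels by their empirical win rates and uses that order to infer the winners of other duels.

Given $\sigma,\gamma\in(0,1]$ and an integer $m_0\ge\max\{1,\,18\,d(\sigma)\log(2/\sigma)\}$, set
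$$\lambda=36\sigma^2,\quad m=8m_0,\quad J=\lceil\log_2(16m)\rceil,\quad s_\ell=\frac{10^{-7}\gamma}{J^3\,2^{\ell}},\quad n_0=\Big\lceil \frac J{s_0^2}\Big\rceil,\quad \nu=\frac{16J}\gamma .$$

**Reading and Sorting.** For $0\le\ell\le J$, a *level-$\ell$ read* of $z$ is the average of $4^\ell n_0$ fresh labels, minus $\frac12$. It is *accurate* if it is within $s_\ell$ of $p(z)$.

Given $m$ sampled duels, we buy a level-0 read of each. If that read is negative, we reverse the duel and negate its reads. We then sort by the level-0 reads, breaking ties at random. This gives duels $z_1,\dots,z_m$ with reads $0\le b_1\le\dots\le b_m$.

Write $b_{j,\ell}$ for the level-$\ell$ read of $z_j$, so that $b_{j,0}=b_j$. Reads of level $\ell\ge1$ are bought only on request, and at most once. Set $\phi(z_0)=0$, $b_0=0$ and $v_j=\phi(z_j)-\phi(z_{j-1})$.

**Certificates.** For any duel $z$ and position $i\in\{0,\dots,m\}$, let
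$$v=\phi(z)-\phi(z_i),\qquad V_i=\lambda I+\sum_{j\le i}v_jv_j^\top,\qquad c_j=v_j^\top V_i^{-1}v\quad(j\le i).$$
We say that $z$ has a *certificate* at position $i$ if the *leverage* $v^\top V_i^{-1}v$ is at most $\frac14$. The certificate is the vector $\alpha\in\mathbb R^m$ defined by
$$\sum_{j}\alpha_jy_j=y_i+\sum_{j\le i}c_j(y_j-y_{j-1})\quad\text{for all sequences }y\text{ with }y_0=0. \tag{1}$$

A certificate expresses $\phi(z)$, up to a small residual, as $\sum_{j\le i}(1+c_j)v_j$, where every coefficient is positive. If the sample were oriented and sorted correctly, every $\langle r,v_j\rangle$ would be nonnegative. The first action of $z$ would then be at least nearly as good as the second.

**Auditing.** The sample is only approximately sorted. We measure the effect of this on a certificate by
$$F_\alpha(t)=\sum_{j}\alpha_j\big(\mathbf 1\{b_{j,J}>t\}-\mathbf 1\{b_{j,0}>t\}\big)=\sum_j\sum_{\ell=1}^J\alpha_jY_{j\ell}(t),$$
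where $Y_{j\ell}(t)=\mathbf 1\{b_{j,\ell}>t\}-\mathbf 1\{b_{j,\ell-1}>t\}$. One audit tests all certificates at once.

1. Draw *probes* $(t,\tau)$ from a Poisson process of intensity $\nu$ on $[-\frac12,\frac12]\times[\frac18,2\sqrt m]$.
2. For each probe, select each pair $(j,\ell)\in[m]\times[J]$ independently with probability $q_\ell=2^{-\ell}/(8\tau)$.
3. Evaluate $Y_{j\ell}(t)$ lazily for each selected pair. For $k=1,\dots,\ell$ in turn, stop and return $0$ if $|b_{j,k-1}-t|>2s_{k-1}$, and otherwise request $b_{j,k}$. If this never stops, return $Y_{j\ell}(t)$.
4. For each probe, let $\hat F_\alpha$ be the sum over selected pairs of $\alpha_j/q_\ell$ times the returned value. The probe *rejects* $\alpha$ if $|\hat F_\alpha|>\tau/2$. A certificate *passes* if no probe rejects it.

The requests are served level by level, in $J$ rounds.

> **Algorithm 1 (AE-Audit)**
>
> **Input:** $\kappa,\sigma,\gamma,m_0$, a number of phases $K$, and a distribution $\mu$ on duels.
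>
> For $k=1,\dots,K$:
> 1. Let $n_{k-1}(z)$ be the number of earlier phases in which $z$ or $\bar z$ received a vote. Draw $m$ duels independently from $\mu_k(z)\propto\mu(z)2^{-n_{k-1}(z)}$.
> 2. Read, sort and audit them. If the audit would use more than $mn_0$ labels, abort the phase with no votes.
> 3. Give one vote to every duel that has a passing certificate.
>
> Declare that $a$ beats $a'$ at $x$ if $(x,a,a')$ has more votes than its reverse, breaking ties arbitrarily.
>
> **Output:** the policy $\hat\pi$ that picks, at each context, an action with the most declared wins.

The algorithm does not use $\rho$, $\epsilon$ or $B$. It can be implemented with kernel evaluations, in expected time polynomial in $N$, $K$, $m_0$ and $1/\gamma$.

### 4.2 Theoretical Analysis

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, run Algorithm 1 with $\mu$ uniform and $K=\lceil10\log(2N/\delta)\rceil$. With probability at least $1-\delta$,*
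$$\operatorname{SubOpt}(\hat\pi)\le\epsilon+6B\sigma .$$
*The algorithm uses at most $K(J+1)$ rounds, and its number of labels is*
$$O\Big(\frac{m_0\log^7(2m_0)}{\gamma^2}\,\log\frac{2N}\delta\Big).$$

**Theorem 4.4.** *Fix any kernel, $\epsilon\le B$ and $\gamma\le\frac12$, and let $d=d(\epsilon/B)\ge1$. Suppose the link is known and satisfies $|\rho(s)-\frac12|\le\gamma|s|/\epsilon$. Suppose an algorithm achieves $\operatorname{SubOpt}<\epsilon/4$ with probability at least $1-\delta$ for every reward with $\|r\|_\kappa\le B$ and $\max_z\Delta(z)\le\epsilon/2$. Then*
$$T\ge\frac{d}{6\gamma^2}\log\frac1{4\delta}.$$
*The same holds if each query returns $\Delta(z)$ plus Gaussian noise of standard deviation $\epsilon/\gamma$.*

With the link $\frac12+\gamma s/\epsilon$, clipped to $[0,1]$, the instances of Theorem 4.4 satisfy both assumptions. Theorem 4.3 with $\sigma=\epsilon/B$ achieves suboptimality $7\epsilon$. So for every kernel the label complexity is $d(\epsilon/B)/\gamma^2$, up to logarithmic factors and a constant factor in the accuracy. For links of slope at least $1/L$, this is $d(\epsilon/B)L^2/\epsilon^2$.

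**Proof Overview.** A certificate is valid if little of the area under $|F_\alpha|$ lies above height $\frac18$. The audit detects that area at no greater cost than the level-0 reads.

It remains to show that many certificates exist and pass. In any sorted list, all but $m_0$ duels have a certificate from their predecessors. An identity for online ridge regression shows that, on average, these certificates do not amplify the sorting errors. Each phase therefore decides a constant fraction of the duels and rarely errs, and boosting extends this to all duels. The proofs are in Appendices A–C.

**Concrete Performance Bounds.** Let $\Phi_T$ be the maximum of $\frac12\log\det(I+\kappa(A,A))$ over sequences $A$ of $T$ points of $\mathcal X\times\mathcal A$.

**Corollary 4.5.** *For every budget $T\ge2$, the parameters can be chosen from $\kappa$, $T$ and $\delta$ alone so that the following holds. For every reward with $\|r\|_\kappa\le B$ and every link of slope at least $1/L$, with probability at least $1-\delta$,*
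$$\operatorname{SubOpt}(\hat\pi)=O\bigg((B+L)\sqrt{\frac{(1+\Phi_T)\log(2N/\delta)}T}\,\log^4T\bigg).$$

Compared with the bound for AE-Borda, this drops the Borda assumption and, up to powers of $\log T$, replaces one factor $\sqrt{\Phi_T}$ by $\sqrt{\log N}$.

For a linear kernel in dimension $D$, the rate is $\tilde O((B+L)\sqrt{D\log N/T})$. On a cube of fixed dimension with a Hölder continuous kernel, a grid with $\log N=O(\log T)$ has negligible discretization error. For the squared exponential kernel $\Phi_T$ is polylogarithmic (Srinivas et al., 2010), and the rate is $\tilde O((B+L)/\sqrt T)$.

**Limits of the Model.** The link condition of Mehta et al. asks only that reward suboptimality be at most $L_1$ times Borda suboptimality. This is weaker than a slope bound. The next result shows that it is not enough without their Borda norm assumption, and that the link must be shared across contexts.

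**Proposition 4.6.** *For every $D$ there is a problem with $\lfloor e^{D/64}\rfloor$ contexts, two actions, a linear kernel in dimension $D+1$ and $B=1$, with the following property. Achieving $\operatorname{SubOpt}<\frac14$ with probability $\frac34$ requires $|\mathcal X|/2$ labels in each of these cases:*

*(a) The labeler always prefers the better action. The hard instances satisfy the link condition of Mehta et al. with $L_1=1$.*

*(b) The link is logistic, with an unknown context-dependent inverse temperature in $[\frac23,2]$.*

## 5 Scaling Active Exploration to Few Rounds and Large Spaces

In language model alignment, labels are collected in a few large batches, and $N$ is enormous. We consider these two constraints in turn.

### 5.1 The Trade-off between Rounds and Labels

Let $m_0$ be as in Section 4.1, and let $\varsigma(s)=1/(1+e^{-s})$ be the logistic link.

**Theorem 5.1.** *Under Assumptions 4.1 and 4.2, for every $R\ge1$ there is an $R$-round algorithm that achieves $\operatorname{SubOpt}\le\epsilon+6B\sigma$ with probability at least $1-\delta$. Its number of labels is*
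$$O\bigg(\frac{R\,m_0^2}{\gamma^2}\Big(\frac N\delta\Big)^{1/R}\log\frac{2Rm_0N}\delta\bigg).$$

**Theorem 5.2.** *Fix integers $R,k\ge1$ and $\eta\in(0,\frac1{20}]$. For arbitrarily large $N$, there is a problem with $N$ duels, two actions and a linear kernel of dimension at most $N^\eta$, and there is an accuracy $\epsilon\ge N^{-\eta}$, with the following property.*

*Suppose an $R$-round algorithm achieves $\operatorname{SubOpt}<\epsilon$ with probability at least $\frac34$, for every reward with $\|r\|_\kappa\le1$ and every $C^\infty$ link with $\|\rho-\varsigma\|_{C^k(\mathbb R)}\le\eta$. Then*
$$T\ge N^{1/R-\eta}.$$

The links in Theorem 5.2 have slope at least $\frac1{20}$ on $[-2,2]$, so both of our upper bounds apply to these problems.

If the link were known, one round would be enough. In dimension $D$, choose duels whose features form a basis of maximal volume. By Cramer's rule, every duel feature is a combination of these with coefficients in $[-1,1]$. Inverting the link estimates each basis gap to within $\epsilon/(2D)$, using $\tilde O(D^3/\epsilon^2)$ labels in total.

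On the problems of Theorem 5.2 we therefore have:

| Link | Rounds | Labels |
|---|---|---|
| known | $1$ | $N^{O(\eta)}$ |
| unknown | $R$ | between $N^{1/R-\eta}$ and $N^{1/R+O(\eta)}$ |
| unknown | $O(\log^2N)$ | $N^{O(\eta)}$ |

A design fixed in advance needs almost as many labels as there are prompts. Every additional round lowers the exponent.

**Proof Overview.** For the upper bound, we read the sample precisely enough to skip the audit. Each round then shrinks the set of undecided duels by a factor of about $N^{1/R}$.

For the lower bound, contexts are leaves of a tree of depth $R$, and the best action is in doubt only at one secret leaf. Because the reward is linear and low dimensional, a few exact gaps would reveal that leaf. We construct features for which the leading term of each gap determines all its smaller terms. A slight deformation of the link can then erase those smaller terms. A query reveals the secret path only down to the level at which it leaves that path, so each round gains at most one level. The proofs are in Appendices D and E.

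### 5.2 Sampling from a Reference Policy

Algorithm 1 can also be run without enumerating the duels. Call a duel *misjudged* if its declared winner is worse than its declared loser by more than $\epsilon/2+3B\sigma$.

**Corollary 5.3.** *Under Assumptions 4.1 and 4.2, run Algorithm 1 with any $\mu$ and $K=\lceil10\log(2/(\beta\delta))\rceil$. With probability at least $1-\delta$, the misjudged duels have $\mu$-mass at most $\beta$. The number of labels is $O(Km_0\log^7(2m_0)/\gamma^2)$.*

For example, $\mu$ can draw a prompt and two responses from a reference policy. The distribution $\mu_k$ is then sampled by rejection, and the votes of a duel are computed on demand. Given a new prompt and $n$ sampled responses, the response with the most declared wins is within $\epsilon+6B\sigma$ of the best of them, except with probability $n^2\beta$.

## 6 Summary

In the ACDB problem, adaptivity substitutes for knowledge of the link. A fixed number $R$ of rounds costs a factor $N^{1/R}$ in the worst case. Polylogarithmically many rounds recover, for every kernel, the label complexity of a known link up to logarithmic factors.

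Some questions remain. Theorem 5.2 concerns fixed $R$ and worst-case features, and we do not know the smallest number of rounds that attains the optimal label complexity. At constant confidence, Theorems 4.3 and 4.4 differ by a factor $\log N$ in addition to the other logarithms. The constants in Algorithm 1 are far from practical, and the method relies on independent repeated labels.

# Appendix

## A RKHS Regression

In the definition of a certificate, the residual is $v-\sum_jc_jv_j=\lambda V_i^{-1}v$. Hence
$$\|c\|_2^2+\lambda^{-1}\Big\|v-\sum_jc_jv_j\Big\|^2=v^\top V_i^{-1}v\le\tfrac14 ,$$
and the residual has norm at most $3\sigma$. Every certificate $\alpha$ for $z$ therefore satisfies
$$\|c\|_2\le\tfrac12,\qquad\|\alpha\|_2\le2,\qquad\Delta(z)\ge\sum_j\alpha_j\Delta(z_j)-3B\sigma. \tag{2}$$

In the next two lemmas, $v_1,\dots,v_n$ are vectors, $V_i=\lambda I+\sum_{j\le i}v_jv_j^\top$, and $\omega_i=v_i^\top V_{i-1}^{-1}v_i$.

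**Lemma A.1.** *If each $v_i$ is a difference of two duel features, then at most $m_0$ indices have $\omega_i>\frac14$.*

The zero vector is allowed as a duel feature here, since it is the feature of $(x,a,a)$.

*Proof.* Deleting vectors can only increase the remaining leverages, so we may assume that all $n$ indices have $\omega_i>\frac14$. Let $G$ be the Gram matrix of the $2n$ features involved. We use the matrix determinant lemma, then the inequality $(\phi-\phi')(\phi-\phi')^\top\preceq2\phi\phi^\top+2\phi'\phi'^\top$, and then the expansion in principal minors:
$$\Big(\frac54\Big)^n\le\det\frac{V_n}\lambda\le\det\Big(I+\frac{G}{18\sigma^2}\Big)=\sum_{S\subseteq[2n]}18^{-|S|}\det\frac{G_S}{\sigma^2}\le\Big(\frac{19}{18}\Big)^{2n}\max_S\det\frac{G_S}{\sigma^2}.$$

The maximum is at least $1$, its value at the empty set. Removing a vector from a maximizer divides the determinant by $\mathrm{dist}^2/\sigma^2$, where $\mathrm{dist}$ is the distance from that vector to the span of the others. So a maximizer is $\sigma$-independent and has at most $d(\sigma)$ elements. By Hadamard's inequality, the maximum is at most $(4/\sigma^2)^{d(\sigma)}$. Since $\log\frac54-2\log\frac{19}{18}>\frac19$, we get $n\le18\,d(\sigma)\log(2/\sigma)$. ∎

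The following is a consequence of a known identity (see Zhdanov and Kalnishkan, 2013).

**Lemma A.2.** *For real numbers $g_1,\dots,g_n$, let $\theta_i=V_i^{-1}\sum_{j\le i}g_jv_j$ and $\hat g_i=v_i^\top\theta_{i-1}$. Then*
$$\sum_i\frac{(g_i-\hat g_i)^2}{1+\omega_i}\le\sum_ig_i^2 .$$

*Proof.* Let $\mathcal L_i(\theta)=\lambda\|\theta\|^2+\sum_{j\le i}(g_j-v_j^\top\theta)^2$. Completing the square gives $\mathcal L_i(\theta)=\min\mathcal L_i+\|\theta-\theta_i\|_{V_i}^2$. Thus
$$\min\mathcal L_i-\min\mathcal L_{i-1}=\min_\theta\big\{\|\theta-\theta_{i-1}\|^2_{V_{i-1}}+(g_i-v_i^\top\theta)^2\big\}=\frac{(g_i-\hat g_i)^2}{1+\omega_i}.$$
Sum over $i$ and use $\min\mathcal L_n\le\mathcal L_n(0)$. ∎

## B Proof of Theorem 4.3 and Its Corollaries

We first analyze a single phase and then combine the phases. For the analysis, all reads of a phase are generated in advance and revealed on request. They are independent of the probes and selections.

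Since $m\ge8$, we have $J\ge7$. Together with $2^J\ge16m$, this gives
$$(m+1)e^{-J}\le0.01,\qquad\int_{1/8}^{2\sqrt m}\frac{d\tau}\tau\le J,\qquad\nu s_0J^2=16\cdot10^{-7}. \tag{3}$$
By Hoeffding's inequality, each read is inaccurate with probability at most $2e^{-2J}$. So all reads of $m+1$ duels are accurate except with probability $2(m+1)(J+1)e^{-2J}\le0.001$.

**Lemma B.1 (inverse link).** *There is an odd, nondecreasing, locally Lipschitz function $h$ with $\Delta(z)=h(p(z))$ for all $z$. It satisfies $h'\le(|h|+\epsilon)/\gamma$ almost everywhere, and $h(t+s)+\epsilon\le e^{s/\gamma}(h(t)+\epsilon)$ for $t,s\ge0$.*

*Proof.* Consider the points $\big(p(z),\log(1+\Delta(z)/\epsilon)\big)$ with $\Delta(z)\ge0$. They include $(0,0)$. By Assumption 4.2 and linear interpolation, they lie on the graph of a nondecreasing $(1/\gamma)$-Lipschitz function $\chi$ on $[0,\infty)$. Let $h=\epsilon(e^\chi-1)$, extended to an odd function. ∎

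**Lemma B.2 (validity).** *Suppose all reads are accurate. If $\alpha$ is a certificate for $z$ with $\int(|F_\alpha|-\frac18)_+\,dt\le\gamma/8$, then $\Delta(z)\ge-\epsilon/2-3B\sigma$.*

*Proof.* Let $i$ be the position of the certificate. The interval $I=[-2s_0,\,b_i+2s_0]$ contains $b_j$, $b_{j,J}$ and $p(z_j)$ for all $j\le i$. It therefore contains the support of $F_\alpha$.

Put $H=h(b_i+2s_0)+\epsilon$. Since $e^{2s_0/\gamma}\le\frac43$, Lemma B.1 gives $h(2s_0)\le\epsilon$ and
$$H\le\tfrac43(h(b_i)+\epsilon),\qquad h'\le H/\gamma\ \text{ on }I,\qquad\int_Ih'\le H .$$

We split $\sum_j\alpha_jh(p(z_j))$ into three parts. By (1), the monotonicity of $h$ and $|c_j|\le\frac12$,
$$\sum_j\alpha_jh(b_j)=h(b_i)+\sum_{j\le i}c_j\big(h(b_j)-h(b_{j-1})\big)\ge\tfrac12h(b_i). \tag{4}$$
Next,
$$\Big|\sum_j\alpha_j\big(h(b_{j,J})-h(b_j)\big)\Big|=\Big|\int_IF_\alpha h'\Big|\le\frac18\int_Ih'+\frac H\gamma\int\big(|F_\alpha|-\tfrac18\big)_+\le\frac H4 .$$
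Finally, $\|\alpha\|_1\le2\sqrt m$ and $s_J\le\gamma/(16m)$ give
$$\Big|\sum_j\alpha_j\big(h(p(z_j))-h(b_{j,J})\big)\Big|\le\frac{2\sqrt m\,s_JH}\gamma\le\frac H8 .$$
Hence $\sum_j\alpha_j\Delta(z_j)\ge\frac12h(b_i)-\frac38H\ge-\epsilon/2$. Now apply (2). ∎

**Lemma B.3 (audit).** *Fix the sample and all its reads, and run the audit without aborting.*

*(a) The audit uses more than $mn_0$ labels with probability at most $0.001$.*

*Suppose also that all reads are accurate, and fix $\alpha$ with $\|\alpha\|_2\le2$.*

*(b) If $\int(|F_\alpha|-\frac18)_+\,dt>\gamma/8$, then $\alpha$ passes with probability at most $e^{-J}$.*

*(c) If $\int F_\alpha^2\,dt\le192s_0$, then $\alpha$ passes with probability at least $0.99$.*

*Proof.* (a) A probe can request $b_{j,k}$ only if $t$ lies in a fixed interval of length $4s_{k-1}$. For fixed $\tau$, the expected cost due to the pair $(j,\ell)$, integrated over $t$, is therefore at most
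$$q_\ell\sum_{k=1}^\ell4s_{k-1}4^kn_0\le16\,q_\ell\,2^\ell s_0n_0=\frac{2s_0n_0}\tau .$$
Sum over the $mJ$ pairs and integrate against $\nu\,d\tau$. By (3), the expected cost is at most $2\nu s_0J^2mn_0<0.001\,mn_0$. Markov's inequality proves (a).

For (b) and (c), we first check that lazy evaluation returns $Y_{j\ell}(t)$. If it stops at some $k\le\ell$, then $|p(z_j)-t|>s_{k-1}\ge s_{\ell-1}$. So $b_{j,\ell-1}$ and $b_{j,\ell}$ lie on the same side of $t$, and $Y_{j\ell}(t)=0$.

It follows that, given the probe, $\hat F_\alpha$ has mean $F_\alpha(t)$. Also $\int Y_{j\ell}^2\,dt=|b_{j,\ell}-b_{j,\ell-1}|\le3s_\ell$, so for each $\tau$,
$$\int\operatorname{Var}(\hat F_\alpha)\,dt\le\sum_{j,\ell}\alpha_j^2\,\frac{3s_\ell}{q_\ell}\le96J\tau s_0 .$$
Call a probe *faulty* if $|\hat F_\alpha-F_\alpha(t)|>\tau/4$. By Chebyshev's inequality and (3), the expected number of faulty probes is at most $1536\,\nu s_0J^2<0.003$.

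(b) We have $|F_\alpha|\le2\sqrt m$, and $F_\alpha$ vanishes outside $[-\frac12,\frac12]$. So the expected number of probes with $\tau<|F_\alpha(t)|$ is $\nu\int(|F_\alpha|-\frac18)_+>2J$. Each such probe rejects $\alpha$ unless it is faulty. The selections are independent across probes, so the number of rejecting probes is Poisson. Its mean is at least $2J-0.003\ge J$, which proves (b).

(c) A rejecting probe is either faulty or has $|F_\alpha(t)|>\tau/4$. The expected number of probes of the second kind is at most
$$\nu\int_{1/8}^\infty\frac{16}{\tau^2}\,d\tau\int F_\alpha^2\,dt\le128\cdot192\,\nu s_0<0.001 .$$
So $\alpha$ is rejected with probability at most $0.004$. ∎

**Lemma B.4 (one phase).** *Conditionally on the earlier phases, phase $k$ has the following properties.*

*(a) Each duel with $\Delta(z)<-\epsilon/2-3B\sigma$ receives a vote with probability at most $0.02$.*

*(b) If $z\sim\mu_k$ is drawn independently of the phase, then $z$ or $\bar z$ receives a vote with probability at least $\frac12$.*

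*Proof.* (a) The duel has at most $m+1$ certificates, and they do not depend on the probes or selections. If the reads are accurate, Lemmas B.2 and B.3(b) show that each passes with probability at most $e^{-J}$. The total probability is at most $0.001+(m+1)e^{-J}\le0.02$.

(b) Give $z$ its own imaginary reads and tie-breaker. Orient and sort it together with the sample, and call the resulting list $z_1,\dots,z_{m+1}$. By exchangeability, the rank of $z$ is uniform and independent of the sorted list and its reads.

Define $v_i$ and $\omega_i$ from this list. If $\omega_i\le\frac14$, then $z_i$ has a certificate $\alpha^i$ at position $i-1$, which involves only its predecessors. Call rank $i$ *good* if $\omega_i\le\frac14$ and $\int F_{\alpha^i}^2\le192s_0$. We claim that at least three quarters of the ranks are good when all reads are accurate.

Fix $t$. Let $e_j=\mathbf 1\{b_{j,J}>t\}-\mathbf 1\{b_{j,0}>t\}$, with $e_0=0$, and let $g_j=e_j-e_{j-1}$. By (1), in the notation of Lemma A.2,
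$$F_{\alpha^i}(t)=e_{i-1}+\hat g_i=e_i-(g_i-\hat g_i).$$
Lemma A.2 and the bound $\sum g_j^2\le4\sum e_j^2$ give
$$\sum_{i:\,\omega_i\le1/4}F_{\alpha^i}(t)^2\le2\sum_je_j^2+2\cdot\tfrac54\sum_jg_j^2\le12\sum_je_j^2 .$$
Accuracy implies $\int e_j^2\,dt\le2s_0$, so the left side has integral at most $24(m+1)s_0$. Hence at most $(m+1)/8$ of these ranks have $\int F_{\alpha^i}^2>192s_0$. By Lemma A.1, at most $m_0\le(m+1)/8$ ranks have $\omega_i>\frac14$. This proves the claim.

Suppose $z$ has a good rank $i$. Its predecessors are the first $i-1$ duels of the real sorted sample, so $\alpha^i$ is one of the certificates that the algorithm considers for $z$ or $\bar z$. By Lemma B.3(a) and (c), the probability of a vote is at least $0.999\cdot\frac34\cdot0.99-0.001>\frac12$. ∎

**Proof of Theorem 4.3 and Corollary 5.3.** Let $\Psi_k=\sum_z\mu(z)2^{-n_k(z)}$. Lemma B.4(b) gives $\mathbb E[\Psi_k\mid\text{past}]\le\frac34\Psi_{k-1}$. Therefore
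$$\mathbb E\,\mu\{z:n_K(z)\le K/4\}\le\big(2^{1/4}\cdot\tfrac34\big)^K\le e^{-K/10}.$$

Call a duel *wrong* if its gap is less than $-\epsilon/2-3B\sigma$. By Lemma B.4(a) and the exponential Markov inequality, a wrong duel receives at least $K/8$ votes with probability at most
$$e^{-K/4}\big(1+0.02(e^2-1)\big)^K\le e^{-K/10}.$$

If $z$ is misjudged, then one of $z,\bar z$ is wrong and has at least as many votes as the other. It then has at least $n_K(z)/2$ votes. Combining the two bounds gives
$$\mathbb E\,\mu\{\text{misjudged duels}\}\le2e^{-K/10}.$$
Markov's inequality now proves Corollary 5.3. For uniform $\mu$ and the value of $K$ in Theorem 4.3, it shows that no duel is misjudged, with probability at least $1-\delta$.

Fix $x$ and an action $a\ne\hat\pi(x)$. Either $\hat\pi(x)$ beats $a$, or it beats an action that beats $a$. Otherwise $a$ would have more wins than $\hat\pi(x)$. So if no duel is misjudged, then $r(x,a)-r(x,\hat\pi(x))\le\epsilon+6B\sigma$.

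Each phase uses at most $J+1$ rounds and at most $2mn_0=O(m_0J^7/\gamma^2)$ labels. ∎

**Proof of Corollary 4.5.** We first show that $d(\sigma)\le3\Phi_T$ whenever $\sigma\le1$ and $T\ge6(3\Phi_T+1)/\sigma^2$. Suppose not, and take a $\sigma$-independent set of size $n=\lfloor3\Phi_T\rfloor+1$, with Gram matrix $G$. Every principal minor of $G/\sigma^2$ is at least $1$, so $\det(I+G/\sigma^2)\ge2^n$.

Form a sequence $A$ by repeating each of the $2n$ context–action pairs in these duels $\lceil2/\sigma^2\rceil$ times. It has at most $6n/\sigma^2\le T$ points. The matrix inequality used in Lemma A.1 gives $\det(I+G/\sigma^2)\le\det(I+\kappa(A,A))$. Hence $n\log2\le2\Phi_T$, a contradiction.

Now take
$$\gamma=\sigma=C\sqrt{(1+\Phi_T)\log(2N/\delta)/T}\,\log^4T$$
for a large absolute constant $C$. If $\sigma>1$, the claim follows from $\operatorname{SubOpt}\le2B$. Otherwise we may take $m_0=O((1+\Phi_T)\log T)$, and Theorem 4.3 uses at most $T$ labels. Assumption 4.2 holds with $\epsilon=L\sigma$, so $\operatorname{SubOpt}(\hat\pi)\le(L+6B)\sigma$. ∎

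## C Proofs of Theorem 4.4 and Proposition 4.6

**Proof of Theorem 4.4.** We use a change of measure, as in Soare et al. (2014). Assume the algorithm makes exactly $T$ queries, and let $\mu$ be their average distribution under the zero reward. Let $\phi_1,\dots,\phi_d$ be $\sigma$-independent duel features, where $\sigma=\epsilon/B$. Set
$$\zeta=\frac{\sigma^2}d,\qquad\Sigma=\mathbb E_\mu\,\phi\phi^\top,\qquad S=\frac1d\sum_i\phi_i\phi_i^\top,\qquad A=\Sigma+\zeta I .$$
Let $\omega=\max_z\phi(z)^\top A^{-1}\phi(z)$, attained at $z^*$.

Let $G$ be the Gram matrix of the $\phi_i$, with eigenvalues $\lambda_i$. The entry $(G^{-1})_{ii}$ is the inverse squared distance from $\phi_i$ to the span of the others. So $\sum_i\sigma^2/\lambda_i\le d$. The map $M\mapsto\operatorname{tr}[M(M+\zeta I)^{-1}]$ is monotone on positive semidefinite matrices, and so
$$2\omega\ge\operatorname{tr}\big[(\Sigma+S)A^{-1}\big]\ge\operatorname{tr}\big[(\Sigma+S)(\Sigma+S+\zeta I)^{-1}\big]\ge\operatorname{tr}\big[S(S+\zeta I)^{-1}\big]=\sum_i\frac1{1+\sigma^2/\lambda_i}\ge\frac d2 .$$
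The last step is Jensen's inequality.

Take $r=\frac\epsilon{2\omega}A^{-1}\phi(z^*)$. Then $\Delta(z^*)=\epsilon/2$, and $|\Delta|\le\epsilon/2$ everywhere by Cauchy–Schwarz. Moreover $r^\top Ar=\epsilon^2/(4\omega)\le\epsilon^2/d$. This gives both $\|r\|_\kappa\le B$ and $\mathbb E_\mu\Delta^2\le\epsilon^2/d$.

For $|p|\le\frac14$ we have $\mathrm{KL}\big(\mathrm{Bern}(\frac12)\,\|\,\mathrm{Bern}(\frac12+p)\big)\le3p^2$. A query of $z$ thus contributes divergence at most $3\gamma^2\Delta(z)^2/\epsilon^2$. The same bound holds for Gaussian feedback. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm r})\le3T\gamma^2/d .$$

At the context of $z^*$, the suboptimalities of any action under $r$ and under $-r$ sum to at least $\epsilon/2$. So every policy fails for at least one of these two rewards. One of the two failure events therefore has $\mathbb P_0$-probability at least $\frac12$, while its probability under the corresponding reward is at most $\delta$. The data processing inequality gives $3T\gamma^2/d\ge\frac12\log\frac1{4\delta}$. ∎

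**Proof of Proposition 4.6.** We use nearly orthogonal features, as in Lattimore et al. (2020). Two independent uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product above $\frac14$ in absolute value with probability at most $2e^{-D/32}$. By a union bound, there are $\lfloor e^{D/64}\rfloor$ unit vectors $y_x$ whose pairwise inner products lie in $[-\frac14,\frac14]$.

Give $(x,1)$ the feature $(1,y_x)/\sqrt2$, and give $(x,0)$ the feature $0$. Consider the rewards
$$r_0(x,1)=\tfrac14,\qquad r_{x'}(x,1)=\tfrac14-\tfrac12\langle y_{x'},y_x\rangle\quad(x'\in\mathcal X).$$
All have norm at most $1$. Under $r_{x'}$, the gap is $-\frac14$ at $x'$ and lies in $[\frac18,\frac38]$ elsewhere.

In case (a), the labels under $r_0$ and $r_{x'}$ have the same law at every $x\ne x'$. The Borda scores of the two actions always differ by $\frac12$, so $L_1=1$ is valid. In case (b), use inverse temperature $1$ under $r_0$. Under $r_{x'}$, use $1/(4r_{x'}(x,1))\in[\frac23,2]$ at each $x\ne x'$, and $1$ at $x'$. The labels again have the same law away from $x'$.

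Under $r_0$, a correct algorithm outputs action $1$ everywhere with probability at least $\frac34$, and some $x'$ is queried with probability at most $T/|\mathcal X|$. Under $r_{x'}$ it therefore fails with probability at least $\frac34-T/|\mathcal X|$. This forces $T\ge|\mathcal X|/2$. ∎

## D Proof of Theorem 5.1

In this section let $m=\lceil m_0(2N/\delta)^{1/R}\rceil$ and $s=\gamma/(8\sqrt{m_0})$. Every read uses $\lceil\log(4Rm/\delta)/(2s^2)\rceil$ labels. There are at most $Rm$ reads, which gives the stated label bound. With probability at least $1-\delta/2$, all of them are within $s$ of the true advantage.

**The algorithm.** Maintain a set $U$ of undecided duels, initially all of them. In each of the first $R-1$ rounds, if $U$ is nonempty, do the following.

1. Draw $m$ duels independently and uniformly from $U$. Read, orient and sort them.
2. Scan $v_1,\dots,v_m$ in order. *Keep* $v_j$ if its leverage with respect to the previously kept vectors exceeds $\frac14$. By Lemma A.1, at most $m_0$ vectors are kept.
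3. Define *sparse certificates* as in Section 4.1, using only kept vectors in $V_i$ and setting $c_j=0$ for the others.
4. For each $z\in U$ with a sparse certificate, declare its first action the winner and remove $z$ and $\bar z$ from $U$.

In round $R$, if $|U|\le m$, read one orientation of each remaining pair and declare the winner by the sign of the read. Otherwise declare the remaining winners arbitrarily. Output an action with the most wins at each context.

**Correctness.** Suppose all reads are within $s$ of the truth. Sparse certificates satisfy (2) and (4), and also $\|\alpha\|_1\le1+2\|c\|_1\le2\sqrt{m_0}$.

For a certificate at position $i$, put $H=h(b_i+s)+\epsilon$. By Lemma B.1, $H\le2(h(b_i)+\epsilon)$, and $h'\le H/\gamma$ on $[-s,b_i+s]$. Therefore
$$\sum_j\alpha_j\Delta(z_j)\ge\tfrac12h(b_i)-\frac{2\sqrt{m_0}\,sH}\gamma=\tfrac12h(b_i)-\tfrac14H\ge-\frac\epsilon2 .$$
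By (2), no duel decided by a certificate is misjudged. In the last round, a nonnegative read implies $\Delta(z)\ge-h(s)\ge-\epsilon/2$, so no duel decided by a read is misjudged either.

**Progress.** Add an independent uniform duel from $U$ to the sample, as in Lemma B.4(b). Its rank is uniform and independent of the sorted list. Whether a difference is kept depends only on that difference and the earlier ones. So the added duel is decided unless the difference at its rank is kept, which has probability at most $m_0/(m+1)$.

After $R-1$ rounds we thus have $\mathbb E|U|\le N(m_0/m)^{R-1}$. By Markov's inequality,
$$\mathbb P(|U|>m)\le N(m_0/m)^R\le\delta/2 .$$
So with probability at least $1-\delta$, no duel is misjudged. The bound on $\operatorname{SubOpt}$ follows as in Theorem 4.3. ∎

## E Proof of Theorem 5.2

Choose an integer $C$ with
$$(C-3)R\eta\ge3(k+3)^{R+1}. \tag{5}$$
Let $n\ge\max\{8,(C+1)^R\}$ be a large power of two. Put $D=n^{(C+1)^R}$ and $\Lambda=D^3$, and note that $nD^2\le\Lambda/8$.

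**Step 1: the contexts.** We nest $R$ polynomial designs of the kind used by Nisan and Wigderson (1994). Let $\Omega_R=[n]$. For $j=R,\dots,1$, let $\mathbb F_j$ be the field with $|\Omega_j|^C$ elements, identify $\Omega_j$ with a subset of $\mathbb F_j$, and put $\Omega_{j-1}=\Omega_j\times\mathbb F_j$.

Let $t_j=(C+1)^j\le n$. Then $|\Omega_j|^{t_j}=D$ for every $j$, and in particular $|\Omega_0|=D$. For $1\le j\le R$, let $\mathcal P_j$ be the set of polynomials over $\mathbb F_j$ of degree less than $t_j$. It has $D^C$ elements, and two distinct elements agree at fewer than $t_j$ points.

For a tuple $P=(P_1,\dots,P_R)\in\prod_j\mathcal P_j$, define sets $S_j(P)\subseteq\Omega_j$ of size $n$ by
$$S_R(P)=\Omega_R,\qquad S_{j-1}(P)=\{(y,P_j(y)):y\in S_j(P)\}.$$

For $1\le j\le R$, choose weights $W_j:\Omega_j\to\{1,\dots,D^2\}$ such that distinct subsets of size less than $t_j$ have distinct total weights. Such weights exist. There are at most $D$ of these subsets, and under independent uniform weights, two of them have equal weight with probability at most $D^{-2}$.

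The vector $\big(W_j(S_j(P))\big)_{j=1}^R$ of total weights takes at most $(nD^2)^R\le D^{3R}$ values. Let $(M_1,\dots,M_R)$ be its most frequent value, and let $\mathcal X$ be the set of tuples that attain it. Thus $\mathcal X$ contains at least a fraction $D^{-3R}$ of all tuples.

The actions are $0$ and $1$. The feature of $(P,0)$ is $0$, and the feature of $(P,1)$ is the unit vector $(1,\mathbf 1_{S_0(P)})/\sqrt{n+1}\in\mathbb R^{D+1}$.

**Step 2: the rewards.** Fix a secret tuple $Q\in\prod_j\mathcal P_j$, not necessarily in $\mathcal X$, and a sign $\xi\in\{\pm1\}$. For $P\in\mathcal X$ define
$$I_0(P)=S_0(P),\qquad I_j(P)=\{y\in\Omega_j:(y,Q_j(y))\in I_{j-1}(P)\},\qquad u_j(P)=M_j-W_j(I_j(P)).$$

By induction, $I_j(P)$ is a subset of $S_j(P)$ on which $P_j$ and $Q_j$ agree. It equals $S_j(P)$ if $P$ and $Q$ share their first $j$ entries. In particular, $u_j(P)$ is an integer in $[0,\Lambda/8]$.

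For $P\ne Q$, call the first $j$ with $P_j\ne Q_j$ the *level* of $P$. If $P$ has level $j$, then
$$u_1(P)=\dots=u_{j-1}(P)=0,\qquad|I_j(P)|<t_j,\qquad u_j(P)\ge1. \tag{6}$$
The last inequality holds because $t_j\le n$, so that $I_j(P)$ is a proper subset of $S_j(P)$.

Let $\beta_j=\Lambda^{-(k+3)^j}$, so that $\beta_{j+1}\le\beta_j^k\Lambda^{-3}$. Put $\epsilon=\beta_{R+1}$, $r(P,0)=0$ and
$$r(P,1)=\Delta(P):=\xi\epsilon+\sum_{j=1}^R\beta_ju_j(P).$$

For each $y\in\Omega_j$, the indicator $\mathbf 1\{y\in I_j(P)\}$ is one fixed coordinate of $\mathbf 1_{S_0(P)}$. So $r$ is linear in the features. Its coefficients with respect to $(1,\mathbf 1_{S_0(P)})$ have $\ell_1$ norm at most $2\Lambda\sum_{j\ge1}\beta_j\le4\Lambda^{-3}$. Hence $\|r\|_\kappa\le4\sqrt{n+1}\,\Lambda^{-3}\le1$.

If $Q\in\mathcal X$, then $\Delta(Q)=\xi\epsilon$. The best action at $Q$ is thus determined by $\xi$.

**Step 3: the links.** For $P$ of level $j$, define its *leading term* $v(P)=\beta_ju_j(P)$. It depends on the secret only through $Q_1,\dots,Q_j$. By (6),
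$$|\Delta(P)-v(P)|\le\Lambda\beta_{j+1}\le\beta_j^k\Lambda^{-2}. \tag{7}$$

For fixed $(Q,\xi)$, *the number $v(P)$ determines $\Delta(P)$*. Indeed, it lies in $[\beta_j,\Lambda\beta_j/8]$, and these ranges are disjoint, so it determines $j$ and $u_j(P)$. Since $|I_j(P)|<t_j$, the choice of $W_j$ then determines the set $I_j(P)$. That set determines $I_{j+1}(P),\dots,I_R(P)$, and hence $\Delta(P)$. We write $\Delta_v$ and $j(v)$ for the gap and the level that belong to a leading term $v$.

Fix a $C^\infty$ function $\psi$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Let $g$ be the odd function given for $s\ge0$ by
$$g(s)=s+\sum_v(v-\Delta_v)\,\psi\Big(\frac{s-v}{\beta_{j(v)}}\Big),$$
where the sum runs over the distinct leading terms.

Leading terms of level $j$ are distinct multiples of $\beta_j$, and their bumps lie in $[\frac34\beta_j,\frac14\Lambda\beta_j]$. So all the bumps have disjoint supports, and none meets $[0,\epsilon]$. By (7),
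$$g(\Delta(P))=v(P)\quad\text{for }P\ne Q,\qquad\|g-\mathrm{id}\|_{C^k}\le\|\psi\|_{C^k}\Lambda^{-2}.$$

Let $\rho=\varsigma\circ g$. Every derivative of $\varsigma$ is bounded. So for large $n$, uniformly in $(Q,\xi)$, the function $\rho$ is a $C^\infty$ link with $\|\rho-\varsigma\|_{C^k}\le\eta$.

Under this link, action $1$ wins at a context $P$ of level $j$ with probability $\varsigma(v(P))$. This probability depends only on $P$ and $Q_1,\dots,Q_j$.

**Step 4: one level per round.** Draw $Q$ uniformly from all tuples, and draw $\xi$ uniformly and independently. Fix the random seed of the algorithm and a sequence of independent uniform variables that generate the labels. Say that round $i$ *jumps* if it queries a context that shares its first $i$ entries with $Q$.

If round $i$ does not jump, all its contexts have level at most $i$, and its labels depend on the secret only through $Q_1,\dots,Q_i$. By induction on $i$, the event that none of the first $i$ rounds jumps is determined by $Q_1,\dots,Q_i$. On that event, so are the labels of those rounds and the queries of round $i+1$.

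The entry $Q_{i+1}$ is independent of $Q_1,\dots,Q_i$ and uniform over $D^C$ values. So if no earlier round has jumped, round $i+1$ jumps with conditional probability at most $D^{-C}$ times its number of queries. Summing over the rounds, some round jumps with probability at most $TD^{-C}$. Conditionally on $Q\in\mathcal X$, this probability is at most $TD^{3R-C}$.

If $Q\in\mathcal X$ and no round jumps, the output does not depend on $\xi$. It then has suboptimality $\epsilon$ at $Q$ with probability $\frac12$. Given $Q\in\mathcal X$, the algorithm therefore fails with probability at least $\frac12(1-TD^{3R-C})$. This must be at most $\frac14$, so
$$T\ge\tfrac12D^{C-3R}.$$

**Step 5: the parameters.** We have $N=4|\mathcal X|$, so $D^{(C-3)R}\le N\le4D^{CR}$. By (5),
$$N^\eta\ge D^{3(k+3)^{R+1}}=1/\epsilon\ge D^{3R+1}\ge D+1 .$$
So the dimension is at most $N^\eta$, and $\epsilon\ge N^{-\eta}$. Finally, since $D\ge8$,
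$$N^{1/R-\eta}\le4D^{C}\cdot D^{-3R-1}\le\tfrac12D^{C-3R}\le T .$$
Letting $n$ grow makes $N$ arbitrarily large. ∎
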